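# Near-Cubic Expected Oracle Calls for Isotropic Rounding at Exponential Aspect Ratio and Exponential Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $B(x_0,r)\subseteq K\subseteq B(x_0,R)$ be a convex body in $\mathbb R^n$, given by a membership oracle. We prove three results about rounding $K$ to accuracy $\varepsilon$ with failure probability $\beta$.

1. Isotropic rounding takes
$$O\big(n^2\log n\,\log(R/r)\big)+\widetilde O\big(n^2(n+\log(1/\beta))\,\varepsilon^{-2}\big)$$
expected queries, where $\widetilde O$ hides powers of the logarithms of $n$, $1/\varepsilon$ and $\log(1/\beta)$ only. For constant accuracy, the expected cost therefore stays $\widetilde O(n^3)$ even when $R/r=e^n$ and $\beta=e^{-n}$. In the best previous bound, a power of $\log(R/r)$ multiplies $n^3$, and boosting by repetition multiplies it again by $\log(1/\beta)$.
2. For a body inside a ball of radius $10^4n^4$, a proposed isotropic position can be certified from a cold start, with no promise about the covariance or the inner radius. The cost is the second term above (Section 5).
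3. For large $n$, $R/r\ge n^3$ and $e^{-n/400}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a universal constant, rounding needs $\Omega(n^2\log(R/r))+\widetilde\Omega(n^3\varepsilon^{-2})$ expected queries (Sections A and B). In this range the first result is optimal up to logarithmic factors in $n/\varepsilon$, for every $\beta\in[e^{-n},1/3]$.

**Note.** We do not lower the exponent of $n$. The cubic bound and its optimality are due to Liu, Peng, Stepin and Tang, whose algorithm we call as a subroutine. The additive dependence on $\log(1/\beta)$ is proved for the expected query count. Our deterministic cap has an extra factor $O(\log(1/\beta))$ in the second term.

**Contents.** 1 Introduction · 2 Preliminaries · 3 Overview · 4 Coarse Rounding: Certified Points · 5 Certifying a Position from a Cold Start · 6 The Rounding Algorithm · References · A Lower Bound in the Aspect Ratio · B Lower Bound in the Accuracy

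## 1 Introduction

Algorithms for sampling and volume estimation usually begin by making the input body nearly isotropic. In the standard model, the body $K\subseteq\mathbb R^n$ is available through a *membership oracle*, and the algorithm knows a point $x_0$ and radii with $B(x_0,r)\subseteq K\subseteq B(x_0,R)$. The cost is the number of oracle calls. We assume $n\ge2$ throughout.

Let $m_K$, $C_K$ and $M_K=C_K+m_Km_K^\top$ be the mean, covariance and second moment of the uniform law on $K$. An invertible affine map $\mathcal T$ is *$\varepsilon$-isotropic for $K$* if
$$\|m_{\mathcal TK}\|\le\varepsilon,\qquad \|C_{\mathcal TK}-I\|_{\rm op}\le\varepsilon .$$

For constant accuracy and failure probability $\beta$, the bound of [ACO26] is $n^{13/4}\log^{O(1)}(2+nR/(r\beta))$. Liu, Peng, Stepin and Tang [LPST26] improved it to $n^3\log^{O(1)}(2+nR/r)$ for constant success probability. They also proved that $\Omega(n^3/\log^2n)$ queries are necessary.

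This settles the problem when $R/r$ and $1/\beta$ are polynomial in $n$, but not beyond. The algorithm of [LPST26] has $\Theta(\log(nR/r))$ phases, each with a near-cubic cost. For $R/r=e^n$, which already occurs for polytopes with small integer coefficients, its bound is at least $n^4$. Reaching $\beta=e^{-n}$ by repetition costs another factor of $n$.

We show that neither logarithm has to multiply $n^3$. In this paper, $\widetilde O$ and $\widetilde\Omega$ hide fixed powers of $\log(n\varepsilon^{-1}\log(4/\beta))$ and never depend on $R/r$. Our main result is the rounding bound.

**Theorem 1.** *Let $\varepsilon,\beta\in(0,1/2]$, and let $B(x_0,r)\subseteq K\subseteq B(x_0,R)$ be a convex body with a membership oracle. With probability at least $1-\beta$, the algorithm* RoundAndCertify *(Figure 3) returns an $\varepsilon$-isotropic map for $K$ and a matrix $\widehat M$ with*
$$(1-\varepsilon)\widehat M\preceq M_K\preceq(1+\varepsilon)\widehat M .$$
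*It makes at most*
$$O\big(n^2\log n\,\log(R/r)\big)+J\cdot\widetilde O\big(n^2(n+\log(1/\beta))\,\varepsilon^{-2}\big)$$
*queries. The random number $J\geq 1$ satisfies $\mathbb EJ\le3$, and $J\le\lceil\log_2(4/\beta)\rceil$ on every execution.*

The main new ingredient is a test that checks a proposed position without assuming that a random walk mixes in it. Call $K$ *near-isotropic* if $\|m_K\|\le\frac12$ and $\frac12I\preceq C_K\preceq2I$.

**Theorem 2.** *Let $\varepsilon\in(0,1/4]$ and $\beta\in(0,1/2]$, and let $K\subseteq B(0,10^4n^4)$ be any convex body. The algorithm* Certify *(Figure 2) makes $\widetilde O(n^2(n+\log(1/\beta))\varepsilon^{-2})$ membership queries on every execution. It either rejects or returns a pair $(\widehat m,\widehat C)$ with $\widehat C\succeq\frac14I$. Moreover:*

1. *With probability at least $1-\beta$, it rejects or its output satisfies $\|\widehat m-m_K\|\le\varepsilon$ and $\|\widehat C-C_K\|_{\rm op}\le\varepsilon$.*
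2. *If $K$ is near-isotropic, it rejects with probability at most $1/10$.*

The dependence on $R/r$ and $\varepsilon$ in Theorem 1 is essentially the best possible.

**Theorem 3.** *There are universal constants $n_0,\varepsilon_0>0$ with the following property. Let $n\ge n_0$, $e^{-n/400}\le\varepsilon\le\varepsilon_0$ and $R/r\ge n^3$. Suppose an algorithm finds an $\varepsilon$-isotropic map with probability at least $2/3$ for every convex body $B(0,r)\subseteq K\subseteq B(0,R)$. Then on some such body its expected number of membership queries is*
$$\Omega\left(n^2\log\frac Rr+\frac{n^3}{\varepsilon^2\log^2(n/\varepsilon)}\right).$$

In this range, the expected query complexity of rounding is thus $\widetilde\Theta(n^3\varepsilon^{-2}+n^2\log(R/r))$ for all $\beta\in[e^{-n},1/3]$. We make no optimality claim for smaller $\beta$. The gain in $R/r$ carries over to volume.

**Corollary 1.1.** *Under the assumptions of Theorem 1, the volume of $K$ can be estimated within a factor $1\pm\varepsilon$, with probability at least $3/4$, using $O(n^2\log n\,\log(R/r))+n^3\varepsilon^{-2}\log^{O(1)}(n/\varepsilon)$ membership queries.*

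### 1.1 Rounding and Volume in the Oracle Model

Polynomial-time volume estimation goes back to [DFK91]. Lovász and Vempala [LV06] rounded a body with about $n^4$ queries, and Jia, Laddha, Lee and Vempala [JLLV26] reduced this to about $n^{3.5}$. Kook and Vempala [KV25] extended that bound to log-concave laws. For well-rounded bodies, Cousins and Vempala [CV18] estimate the volume with $\widetilde O(n^3\varepsilon^{-2})$ queries.

The closest work is [LPST26]. We use its upper bound as a black box. Our Section B adapts its lower bound, which treats constant $\varepsilon$. The Gaussian facets with a hidden common shift, and the oracle that reveals the first violated facet, both come from that paper.

Section 4 is assembled from classical parts: shallow-cut rounding [GLS88], cuts near the centroid [BV04], separation from membership [LSV18], and intersection with growing balls [LV06, JLLV26]. We organize them so that each round has polynomial aspect ratio and a failed round does no harm.

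### 1.2 Markov Chains and High-Dimensional Geometry

Our test runs the proximal sampler [LST21, CCSW22]. Its backward step is a variant of the two-proposal rejection sampler of Gopi, Lee and Liu [GLL22]. The large deviation bounds use transfer operators as in [Gil98, Lez98], the exponential conjugation of Davies [Dav92], and an influence function in the style of Catoni [Cat12].

Covariance estimation from one trajectory is studied in [KZ24], where a spectral gap is assumed. For general chains, deciding convergence is intractable [BBM11]. Lemma 5.3, which we have not found in the literature, is what makes this possible for log-concave targets.

The geometric inputs are Klartag's Poincaré bound [Kla23] and the Gaussian comparison of Bizeul and Klartag [BK25]. The dimension-free KLS bound (see [BKL26]) is not needed.

## 2 Preliminaries

The letters $c,C$ denote positive universal constants, and $G$ is a standard Gaussian vector. For a law $\mu$ we define $m_\mu,C_\mu,M_\mu$ as for bodies. If $0$ is interior to $K$, its gauge is $\|x\|_K=\inf\{t>0:x\in tK\}$. If $B(0,\rho)\subseteq K$, the gauge is convex and $\rho^{-1}$-Lipschitz, and bisection evaluates it within $\delta$ using $O(\log(2+\|x\|/(\rho\delta)))$ queries.

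We work with exact real arithmetic and count only queries.

### 2.1 Convex geometry

**Fact 2.1** ([KLS95]). *Every convex body satisfies $m_K+C_K^{1/2}B(0,1)\subseteq K\subseteq m_K+(n+1)C_K^{1/2}B(0,1)$. In particular, a near-isotropic body contains $B(0,1/5)$.*

**Fact 2.2** ([Kha96]). *Given a finite set whose convex hull $P$ has nonempty interior, one can compute in polynomial time an affine map $\mathcal A$ with $B(0,1)\subseteq\mathcal AP\subseteq B(0,2n)$.*

### 2.2 Log-concave distributions

**Fact 2.3** ([LV07]). *A real log-concave variable exceeds its mean by more than $t\ge0$ standard deviations with probability at least $1/e-t$.*

**Fact 2.4** ([LS93, Gué99]). *If $\mu$ is log-concave, $S=-S$ is convex and $t\ge1$, then $1-\mu(tS)\le(1-\mu(S))^{(t+1)/2}$.*

**Fact 2.5** ([Kla23]). *If $\mu$ is log-concave and $g$ is locally Lipschitz, then $\operatorname{Var}_\mu g\le C\log(2n)\|C_\mu\|_{\rm op}\,\mathbb E_\mu\|\nabla g\|^2$.*

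**Fact 2.6** ([BL76]). *A log-concave function times the density of $N(y,hI)$, once normalized, has covariance at most $hI$.*

**Fact 2.7** ([BK25, Theorem 1.5], with Fact 2.5). *If $X$ is isotropic and log-concave, every gauge satisfies $\mathbb E\|G\|_K\le C\log(2n)\,\mathbb E\|X\|_K$.*

### 2.3 Concentration

We use Hoeffding's inequality and Gaussian concentration. The latter says that $\mathbb Ee^{t(f(G)-\mathbb Ef(G))}\le e^{s^2t^2/2}$ for $s$-Lipschitz $f$.

For a Markov chain with stationary law $\mu$, operator norms are taken in $L^2(\mu)$, and $\Pi$ denotes the projection onto constants.

**Fact 2.8** (Matrix Bernstein for Markov chains [NSW24]). *Let $(Z_j)$ be a stationary reversible chain whose transition operator $H$ has $\|H-\Pi\|\le1/2$. Let $\Gamma$ take values in the symmetric $n\times n$ matrices, with $\mathbb E_\mu\Gamma=0$, $\|\Gamma\|_{\rm op}\le B$ and $\|\mathbb E_\mu\Gamma^2\|_{\rm op}\le V$. Then*
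$$\mathbb P\Big[\big\|\textstyle\sum_{j\le k}\Gamma(Z_j)\big\|_{\rm op}\ge t\Big]\le2n^2\exp\big(-ct^2/(kV+Bt)\big).$$

### 2.4 Algorithmic black boxes

**Fact 2.9** ([LPST26, Theorem 1.2]). *Given $B(0,1)\subseteq K\subseteq B(0,R)$, an algorithm using $n^3\log^{O(1)}(nR)$ membership queries returns, with probability at least $5/6$, an invertible matrix $T$ and a point $z$ such that $T(K-z)$ is near-isotropic.*

We stop this algorithm after twelve times its query bound. It then has a deterministic cap on every input, and it succeeds on valid inputs with probability at least $3/4$.

**Fact 2.10** ([CV18]). *If $B(0,1)\subseteq K$ and $\operatorname{tr}M_K=O(n)$, then $n^3\varepsilon^{-2}\log^{O(1)}(n/\varepsilon)$ queries estimate the volume within a factor $1\pm\varepsilon$ with probability at least $7/8$.*

## 3 Overview

### 3.1 Paying for the Aspect Ratio Separately

We maintain the convex hull $P$ of points that the oracle has confirmed to lie in $K$. In each round we make $P$ round, intersect $K$ with a ball of polynomial radius, and run a cutting-plane method on the intersection. This costs $O(n^2\log^2n)$ queries.

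A successful round shrinks the ratio between $K-K$ and $P-P$ by a factor $2n$, until the ratio is polynomial. A failed round cannot increase it. Extra confidence therefore costs only extra rounds.

### 3.2 Paying for Confidence Separately

Once the aspect ratio is polynomial, Fact 2.9 proposes a good position with constant probability. We check the proposal by running a single Markov chain. Two difficulties arise.

First, if the proposal is wrong, the chain may not mix, and its empirical moments could still look isotropic. We rule this out with a dichotomy. Either the true second moment is bounded, or there is one ellipsoidal region in which the chain is exponentially unlikely to spend most of its time. A trajectory with bounded empirical second moment must spend most of its time in that region. The region comes from Brouwer's theorem and appears only in the analysis.

Second, log-concave marginals have only exponential tails, so the usual empirical moments are not reliable at confidence $e^{-n}$. We estimate the covariance from increments of the chain, which have Gaussian tails. We trust the empirical mean only when the empirical second moment is bounded.

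### 3.3 The Lower Bounds

A sheared box hides about $n^2\log(R/r)$ bits in its covariance, and each query reveals one bit. For the accuracy bound, we shift the normals of many random facets by a common hidden vector, as in [LPST26]. The centroid tracks this vector, while the Fisher information of a transcript is at most twice its entropy.

## 4 Coarse Rounding: Certified Points

This section reduces the aspect ratio to a polynomial. Put
$$\kappa=300n^{3/2},\qquad \rho=8n^2\kappa,\qquad R_0=4n\kappa .$$

**Proposition 4.1.** *Let $\beta\in(0,1/2]$.* CoarseRound *(Figure 1) makes $O(n^2\log n\,\log(R/r)+n^2\log^2n\,\log(1/\beta))$ queries and returns an affine map $\mathcal A$ with $B(0,1)\subseteq\mathcal AK$. With probability at least $1-\beta$, also $\mathcal AK\subseteq B(0,R_0)$.*

### 4.1 One Cutting-Plane Round

We start with the finite-difference separation of [LSV18], in the form that we need.

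**Lemma 4.2.** *Let $B(0,1)\subseteq K'\subseteq B(0,\rho)$ be convex, let $p\in[-\rho,\rho]^n\setminus K'$, and let $\eta\in(0,1)$. With $O(n\log(n/\eta))$ queries one can find a unit vector $a$ such that, with probability at least $1-\eta$, $\langle a,x-p\rangle\le\eta$ for all $x\in K'$.*

*Proof.* Let $f$ be the gauge of $K'$. Set $s=\eta/(8\rho\sqrt n)$ and $t=s^2\eta/(3n\rho)$, and draw $z$ uniformly from $p+[-s,s]^n$. Let $g_i$ be the quotient $(f(z+te_i)-f(z))/t$, computed from values with error at most $t^2/s$.

For a convex $1$-Lipschitz function $\phi$ on the line, the quantity $(\phi(v+t)-\phi(v))/t-\phi'(v)$ is nonnegative, and its integral over $[-s,s]$ is at most $t$. Hence $\mathbb E|g_i-\partial_if(z)|\le3t/s$. By Markov's inequality, $\|g-\nabla f(z)\|\le s/\rho$ with probability at least $1-\eta$.

On this event, $\|g\|\ge1/(2\rho)$, because $\|\nabla f(z)\|\ge f(z)/\|z\|\ge1/\rho$. For $x\in K'$, convexity and $f(p)\geq1$ give
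$$\langle\nabla f(z),x-z\rangle\le f(x)-f(z)\le s\sqrt n .$$
Since $\|z-p\|\le s\sqrt n$ and $\|x-p\|\le2\rho\sqrt n$, we get $\langle g,x-p\rangle\le4s\sqrt n=\eta/(2\rho)$. Return $a=g/\|g\|$. $\square$

Repeated cuts produce a cross-polytope that approximates the body.

**Lemma 4.3.** *Let $B(0,1)\subseteq K'\subseteq B(0,\rho)$ be convex. With $O(n^2\log^2n)$ queries one can find a set $S$ of at most $2n$ points that always lies in $K'$. With probability at least $3/4$,*
$$K'-K'\subseteq\kappa\,(\operatorname{conv}S-\operatorname{conv}S).$$

*Proof.* Let $k=\lceil Cn\log n\rceil$ and $\eta=\min\{1/(200(n+1)),\,1/(8k)\}$. Start with $Q=[-\rho,\rho]^n$ and repeat the following at most $k$ times.

1. Compute a $\frac1{100}$-isotropic map $x\mapsto A^{-1}(x-z)$ for the explicit polytope $Q$, with failure probability at most $1/(8k)$. This needs no queries and takes polynomial time [LV06].
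2. Query the points $z\pm\frac1{100}Ae_i$. If all lie in $K'$, return them.
3. Otherwise apply Lemma 4.2 to a rejected point $p$, and intersect $Q$ with $\{x:\langle a,x-p\rangle\le\eta\}$.

Return the empty set if a subroutine exceeds its bound, if $p\notin[-\rho,\rho]^n$, or if the iterations run out. The query count is as claimed.

With probability at least $3/4$ no subroutine fails. In that case $K'\subseteq Q$ throughout. By Fact 2.1, the test points lie in $Q$, and $Q\subseteq z+2(n+1)AB(0,1)$.

Since $Q\supseteq B(0,1)$, it follows that $\|A^\top a\|\ge1/(2(n+1))\ge100\eta$. The cutting hyperplane therefore lies at most $0.03\|A^\top a\|$ beyond the centroid of $Q$, which is at most $0.04$ standard deviations. By Fact 2.3, the cut removes at least a quarter of the volume. As $B(0,1)\subseteq Q$, the procedure returns at step 2 within $k$ iterations.

At that point $K'-K'\subseteq4(n+1)AB(0,1)$. The difference body of $\operatorname{conv}S$ contains $AB(0,1)/(50\sqrt n)$, and $200(n+1)\sqrt n\le\kappa$. $\square$

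### 4.2 Algorithm and Complexity

> **CoarseRound**$(K,x_0,r,R,\beta)$
>
> 1. Let $P=\operatorname{conv}\{x_0\pm re_i\}$ and $k_0=\lceil\log(\sqrt nR/r)/\log(2n)\rceil$.
> 2. Repeat $2k_0+\lceil8\log(1/\beta)\rceil$ times:
>    - Compute $\mathcal A$ for $P$ by Fact 2.2.
>    - Apply Lemma 4.3 to $K'=\mathcal AK\cap B(0,\rho)$, obtaining $S$.
>    - Replace $P$ by $\operatorname{conv}(P\cup\mathcal A^{-1}S)$.
> 3. Return the map of Fact 2.2 for the final $P$.

*Figure 1: Reduction to polynomial aspect ratio.*

*Proof of Proposition 4.1.* We always have $P\subseteq K$. This gives the inner ball and makes every call to Lemma 4.3 valid.

Let $\lambda$ be the least number with $K-K\subseteq\lambda(P-P)$. It starts at most at $\sqrt nR/r$ and never increases. In the coordinates of a round, $0\in K$ and $P\subseteq B(0,2n)$, so
$$K\subseteq B(0,4n\lambda).\tag{4.1}$$
Hence $sK\subseteq K'$ for $s=\min\{1,\rho/(4n\lambda)\}$. After a successful round, the new value of $\lambda$ is at most
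$$\kappa/s=\max\{\kappa,\lambda/(2n)\}.$$
So $k_0$ successes give $\lambda\le\kappa$, and (4.1) then gives the outer ball.

Each round succeeds with conditional probability at least $3/4$. Among $k$ rounds, fewer than half succeed with probability at most $e^{-k/8}$, which is at most $\beta$ for our choice of $k$. Multiplying the number of rounds by $O(n^2\log^2n)$ gives the query bound. $\square$

## 5 Certifying a Position from a Cold Start

We now prove Theorem 2.

**Standing parameters.** Put $b=\log(4/\beta)$ and $L=C_L\log(nb/\varepsilon)$. Set
$$\alpha=\frac\varepsilon L,\qquad \Lambda=(n+1)L,\qquad h=\frac1{8\Lambda^2L},\qquad \delta=e^{-L},$$
$$\ell=\lceil L^3/h\rceil,\qquad k=\lceil L^8(n+b)/\alpha^2\rceil,\qquad N=(n+2k)\ell .$$
The universal constant $C_L$ is chosen large, after all other constants. In particular, each fixed polynomial in $n,b,1/\varepsilon,L$ that occurs below is at most $e^{L/2}$.

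In Sections 5.1–5.3 we assume $B(0,1/L)\subseteq K\subseteq B(0,10^4n^4)$. The algorithm will test the first inclusion.

### 5.1 The Chain and Its Implementation

The function $F(x)=(n+1)\|x\|_K$ is convex and $\Lambda$-Lipschitz. Let $X\sim\pi\propto e^{-F}$ and $Y=X+\sqrt hG$. The law $\mu$ of $Y$ is log-concave and has a positive density. Let $\nu_y$ be the law of $X$ given $Y=y$.

The *ideal chain* starts at $Y_0\sim N(0,hI)$. From $y$ it draws $x\sim\nu_y$ and moves to $x+\sqrt hG$.

Define the contraction $D:L^2(\pi)\to L^2(\mu)$ by $Df(y)=\int f\,d\nu_y$. The transition operator of the chain is $DD^*$, so the chain is reversible with respect to $\mu$. Put $H=(DD^*)^\ell$ and $Z_j=Y_{(n+j)\ell}$. We record
$$\widehat m=\frac1{2k}\sum_{j=1}^{2k}Z_j,\qquad \widehat S=\frac1{2k}\sum_{j=1}^{2k}Z_jZ_j^\top,\qquad \widehat V=\frac1{2k}\sum_{j=1}^{k}(Z_{2j}-Z_{2j-1})(Z_{2j}-Z_{2j-1})^\top .$$

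The first lemma collects the basic properties of this chain.

**Lemma 5.1.**

1. *We have $m_\mu=m_K$ and $M_\mu=\frac{n+2}{n+1}M_K+hI$. Consequently,*
$$C_K=\tfrac{n+1}{n+2}(C_\mu-hI)-\tfrac1{n+2}m_\mu m_\mu^\top .$$
2. *The law of $Y_0$ is at most $e^{nL}\mu$.*
3. *For bounded $f$, $\;h\,\mathbb E_\mu\|\nabla Df\|^2\le\|f\|^2-\|Df\|^2$.*

*Proof.* (1) Write $e^{-F(x)}=\int_0^\infty e^{-t}\mathbf 1[x\in\frac t{n+1}K]\,dt$. This shows that $X$ is a uniform point of $K$ multiplied by an independent $\mathrm{Gamma}(n+1)$ variable and divided by $n+1$. That scalar factor has mean $1$ and second moment $(n+2)/(n+1)$.

(2) The same identity gives $\int e^{-F}\le\operatorname{Vol}K\le(2\cdot10^4n^4)^n$. By Jensen's inequality,
$$\mathbb Ee^{-F(y+\sqrt hG)}\ge e^{-\Lambda\|y\|-\Lambda\sqrt{hn}} .$$
The density of $Y_0$ is at most $(2\pi h)^{-n/2}e^{\Lambda^2h/2-\Lambda\|y\|}$. Since $\Lambda^2h\le1$, the ratio of the two densities is at most $e^{nL}$.

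(3) Differentiation gives $\nabla Df(y)=h^{-1}\operatorname{Cov}_{\nu_y}(f(X),X)$. By Fact 2.6 and Cauchy–Schwarz, $h\|\nabla Df(y)\|^2\le\operatorname{Var}_{\nu_y}f$. Now average over $y\sim\mu$. $\square$

A total variation bound on the implementation would be too weak for exponentially small $\beta$. We use pointwise domination instead.

Let $\widetilde F$ be the bisection estimate of $F$ with error at most $\delta$. A *trial* at $y$ draws independent $x,x'\sim N(y,hI)$ and accepts $x$ with probability $\min\{1,e^{\widetilde F(x')-\widetilde F(x)-1}\}$.

**Lemma 5.2.** *For every $y$, a trial accepts with probability at least $1/4$, and the law of the accepted point is at most $e^{6\delta}\nu_y$.*

*Proof.* Let $\Delta=F(x')-F(x)$. It has mean zero, so $\mathbb Ee^\Delta\ge1$. It is sub-Gaussian with variance proxy $2\Lambda^2h=1/(4L)$. Taking $1+t=4L$ gives
$$\mathbb E[e^\Delta;\Delta>1]\le e^{-t}\,\mathbb Ee^{(1+t)\Delta}\le e^{1-2L}\le\delta .$$
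The acceptance probability is therefore at least $e^{-1-2\delta}(1-\delta)\,\mathbb Ee^\Delta\ge1/4$.

Dropping the minimum shows that the sub-probability law of an accepted point is at most $e^{-1+2\delta}(\mathbb Ee^\Delta)\,\nu_y$. Divide the two bounds. $\square$

The *implemented chain* repeats trials until one accepts. Its $N$-step path law is at most $e^{6\delta N}\le1.01$ times the ideal path law. Together with Lemma 5.1(2), every path event $\mathcal E$ satisfies
$$\mathbb P_{\rm implemented}[\mathcal E]\le2e^{nL}\,\mathbb P_\mu[\mathcal E],\tag{5.1}$$
where $\mathbb P_\mu$ refers to the stationary ideal chain.

### 5.2 A Confined Trajectory Certifies the Second Moment

The following dichotomy is the central step. For $\Theta\succeq0$ with trace one, put $S_\Theta=\{x:x^\top\Theta x\le16\}$.

**Lemma 5.3.** *There are universal constants $C_1\ge4$ and $C_2$ with the following property. Let $\mu$ be a log-concave law with positive density and $M_\mu\not\preceq C_1I$. Then there is a $\Theta\succeq0$ with trace one such that every locally Lipschitz $g\in L^2(\mu)$ satisfies*
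$$\int_{S_\Theta}g^2\,d\mu\le\frac14\int g^2\,d\mu+C_2\log(2n)\int\|\nabla g\|^2d\mu .\tag{5.2}$$

*Proof.* Let $\mathcal D$ be the compact convex set of positive semidefinite matrices with trace one. For $\Theta\in\mathcal D$, let $M(\Theta)$ be the second moment of $\mu$ conditioned on
$$32S_\Theta=\{x:x^\top\Theta x\le2^{14}\}.$$
This set contains $B(0,128)$ and has a null boundary. By dominated convergence, $M(\Theta)$ is continuous in $\Theta$.

Let $\operatorname{Proj}$ be the Frobenius projection onto $\mathcal D$. By Brouwer's theorem, the map $\Theta\mapsto\operatorname{Proj}(\Theta+M(\Theta))$ has a fixed point. At that point, $\operatorname{tr}(M(\Theta)\Theta')\le\operatorname{tr}(M(\Theta)\Theta)$ for all $\Theta'\in\mathcal D$. Therefore
$$\|M(\Theta)\|_{\rm op}\le\operatorname{tr}(M(\Theta)\Theta)\le2^{14}.$$
Fix this $\Theta$. Write $S=S_\Theta$ and $E=32S$, and let $\nu$ be $\mu$ conditioned on $E$.

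Suppose that $\mu(E)>1/2$. For each unit $\theta$, Chebyshev's inequality for $\nu$ gives $\mu(|\langle x,\theta\rangle|\le256)\ge3/8$. Fact 2.4 then bounds $\mathbb E_\mu\langle x,\theta\rangle^2$ by a universal constant. Taking $C_1$ at least this constant contradicts the hypothesis.

So $\mu(E)\le1/2$, and Fact 2.4 gives
$$2\mu(E)\ge-\log(1-\mu(E))\ge16\mu(S).$$
Hence $\nu(S)\le1/8$. The law $\nu$ is log-concave with covariance at most $2^{14}I$. By Fact 2.5,
$$\int_Sg^2d\nu\le2\nu(S)(\mathbb E_\nu g)^2+2\operatorname{Var}_\nu g\le\frac14\int g^2d\nu+C_2\log(2n)\int\|\nabla g\|^2d\nu .$$
Multiply by $\mu(E)$, and extend the integrals on the right to $\mathbb R^n$. $\square$

The dichotomy translates into a bound on trajectories. No mixing assumption is involved.

**Lemma 5.4.** *If $M_\mu\not\preceq C_1I$, then $\mathbb P_\mu[\widehat S\preceq4I]\le2^{1-k}$.*

*Proof.* Take $S=S_\Theta$ from Lemma 5.3, and put $\mathsf P=D^*D$, so that $0\preceq\mathsf P\preceq I$. Apply (5.2) to $g=Df$ and use Lemma 5.1(3). By density of the bounded functions,
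$$D^*\mathbf 1_SD\preceq\tfrac14\mathsf P+\tfrac{C_2\log(2n)}h(I-\mathsf P).$$
Write $H=UU^*$ with $U=D\mathsf P^{(\ell-1)/2}$. Since $p^{\ell-1}(1-p)\le1/\ell$ on $[0,1]$, and $\ell h\ge L^3$,
$$\|U^*\mathbf 1_SU\|\le\frac14+\frac{C_2\log(2n)}{\ell h}\le\frac13 .$$
For $\phi=1+3\cdot\mathbf 1_S$, this gives $\|\phi^{1/2}H\phi^{1/2}\|=\|U^*\phi U\|\le2$. Consequently,
$$\mathbb E_\mu\prod_{j=1}^{2k}\phi(Z_j)=\big\langle\phi^{1/2},(\phi^{1/2}H\phi^{1/2})^{2k-1}\phi^{1/2}\big\rangle\le2^{2k+1}.$$

If $\widehat S\preceq4I$, the average of $Z_j^\top\Theta Z_j$ is at most $4$. At least three quarters of the $Z_j$ then lie in $S$, and the product is at least $2^{3k}$. Markov's inequality finishes the proof. $\square$

### 5.3 Moment Estimates with Exponential Confidence

Now assume $M_\mu\preceq C_1I$. For $f$ of mean zero, Fact 2.5 and Lemma 5.1(3) give
$$\Big(1+\frac h{C\log(2n)}\Big)\|Df\|^2\le\|f\|^2 .$$
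Since $\ell h\ge L^3$, it follows that
$$\|H-\Pi\|\le e^{-L},\qquad\|H^{1/2}-\Pi\|\le e^{-L/2}.\tag{5.3}$$
Fix a unit vector $\theta$, and let $u(z)=\langle z-m_\mu,\theta\rangle$.

We treat the mean first. The test $\widehat S\preceq4I$ pays for the influence of rare long excursions.

**Lemma 5.5.** *$\mathbb P_\mu\big[\widehat S\preceq4I\text{ and }\langle\widehat m-m_\mu,\theta\rangle>(3C_1+11)\alpha\big]\le2e^{-2k\alpha^2}$.*

*Proof.* Let $\psi=\alpha u-\alpha^2u^2$, so that $\psi\le1/4$. The inequality $e^{v-v^2}\le1+v+v^2$ holds for all real $v$. It gives $\mathbb E_\mu e^\psi\le1+C_1\alpha^2$. By (5.3),
$$\|e^{\psi/2}He^{\psi/2}\|\le\mathbb E_\mu e^\psi+e^{1/4-L}\le1+(C_1+2)\alpha^2 .$$
As in Lemma 5.4, this bounds the exponential moment of $\sum_j\psi(Z_j)$. So the average of $\psi(Z_j)$ is at most $(C_1+3)\alpha^2$, except with probability $2e^{-2k\alpha^2}$.

When $\widehat S\preceq4I$, the average of $u(Z_j)^2$ is at most $8+2C_1$. Combine the two bounds and divide by $\alpha$. $\square$

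The covariance estimate needs no test, because increments of the chain have Gaussian tails.

**Lemma 5.6.** *$\mathbb P_\mu\big[|\theta^\top(\widehat V-C_\mu)\theta|>2\alpha\big]\le2\exp(-2^{-16}L^2(n+b))$.*

*Proof.* Two consecutive states $Y,Y'$ of the stationary chain are independent $N(X,hI)$ vectors given $X\sim\pi$. Applying Cauchy–Schwarz conditionally on $X$ gives
$$\big|\mathbb E\big[f(Y)g(Y')e^{t(u(Y')-u(Y))}\big]\big|\le e^{2t^2h}\|f\|\,\|g\|\qquad(t\in\mathbb R).$$
These weights telescope along a path. Hence the kernel $H(z,dz')e^{t(u(z')-u(z))}$ has norm at most $e^{2t^2\ell h}\le e^{4t^2L^3}$.

Let $\zeta(z,z')=\frac12(u(z')-u(z))^2$, and let $H_s$ be the operator with kernel $H(z,dz')e^{s\zeta(z,z')}$. Put $s_0=1/(32L^3)$. Averaging the previous bound over $t\sim N(0,s_0)$ gives
$$\|H_{s_0}\|\le(1-8s_0L^3)^{-1/2}\le2 .$$
The kernels are nonnegative and increase with $s$, so $\|H_s\|\le2$ for all $s\le s_0$.

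Let $\bar\zeta=\mathbb E_\mu\zeta(Z_1,Z_2)$. For $|s|\le s_0/2$, Taylor's formula and the bound $\zeta^2\le8s_0^{-2}e^{s_0\zeta/2}$ give
$$\langle1,H_s1\rangle\le1+s\bar\zeta+8s^2/s_0^2 .$$
The estimate $\theta^\top\widehat V\theta$ is the average of the $k$ values $\zeta(Z_{2j-1},Z_{2j})$. Using (5.3),
$$\mathbb E_\mu e^{sk\,\theta^\top\widehat V\theta}=\big\langle1,(H^{1/2}H_sH^{1/2})^k1\big\rangle\le\big(\langle1,H_s1\rangle+4e^{-L/2}\big)^k .$$
Take $s=\pm\alpha s_0^2/16$, and note that $4e^{-L/2}\le\alpha^2s_0^2/64$. Markov's inequality yields
$$\mathbb P_\mu\big[|\theta^\top\widehat V\theta-\bar\zeta|>\alpha\big]\le2e^{-k\alpha^2s_0^2/64}\le2\exp(-2^{-16}L^2(n+b)).$$
Finally, $\bar\zeta=\theta^\top C_\mu\theta-\langle u,Hu\rangle$, and $|\langle u,Hu\rangle|\le C_1e^{-L}\le\alpha$. $\square$

It remains to check that a good position passes the second-moment test.

**Lemma 5.7.** *If $K$ is near-isotropic, the implemented chain has $\widehat S\preceq4I$ with probability at least $0.96$.*

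*Proof.* Lemma 5.1(1) gives $M_\mu\preceq3.1I$, so (5.3) applies. By Lemma 5.1(2), after $n\ell$ steps the density of the ideal chain relative to $\mu$ is within $e^{nL/2}e^{-nL}$ of $1$ in $L^2(\mu)$. Hence, up to total variation $0.02$, the implemented sequence $(Z_j)$ is the stationary one.

Markov's inequality gives $\mu(B(0,4\sqrt n))\ge3/4$. By Fact 2.4, $\mu(\|z\|>8L\sqrt n)\le e^{-L}$. So all $Z_j$ have norm at most $8L\sqrt n$, except with probability $0.01$.

Apply Fact 2.8 to the centered version of $zz^\top\mathbf 1[\|z\|\le8L\sqrt n]$, for which $B,V=O(nL^2)$. The truncated average exceeds its mean by more than $\frac12I$ with probability at most $2n^2e^{-ck/(nL^2)}\le0.01$. That mean is at most $3.1I$. $\square$

### 5.4 Algorithm and Complexity

> **Certify**$(K,\varepsilon,\beta)$
>
> 1. Query $\lceil Lb\rceil$ independent points $G/L$. Reject if fewer than $95\%$ lie in $K$.
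> 2. Run the implemented chain for $N$ steps. Reject if a step needs more than $4L$ trials, or if any Gaussian vector $\sqrt hG$ drawn by the chain has norm above $1$.
> 3. Compute $\widehat m,\widehat S,\widehat V$, and put $\widehat C=\frac{n+1}{n+2}(\widehat V-hI)-\frac1{n+2}\widehat m\widehat m^\top$.
> 4. If $\widehat S\preceq4I$ and $\widehat C\succeq\frac14I$, return $(\widehat m,\widehat C)$. Otherwise reject.

*Figure 2: Certification and estimation from one trajectory.*

*Proof of Theorem 2.* **Queries.** Every point at which $F$ is evaluated has norm $O(N)$. An evaluation is thus $O(L)$ bisection steps, whether or not $K$ contains the presumed ball. The total is $O(NL^2)=O(n^2(n+b)\varepsilon^{-2}L^{18})$.

**Part 1.** Suppose first that $B(0,1/L)\not\subseteq K$. Then $K$ lies in a halfspace $\langle a,x\rangle\le1/L$ with $\|a\|=1$, so $\mathbb P[G/L\in K]\le0.85$. By Hoeffding's inequality, step 1 passes with probability at most $\beta$.

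Now suppose that $B(0,1/L)\subseteq K$. The rejections in step 2 only remove outcomes, so (5.1) applies. If $M_\mu\not\preceq C_1I$, Lemma 5.4 bounds the probability of any output by $2e^{nL}2^{1-k}\le\beta$.

If $M_\mu\preceq C_1I$, apply Lemmas 5.5 and 5.6 on a $1/4$-net of the sphere with at most $9^n$ points. The exceptional probability is at most
$$2e^{nL}\cdot9^n\cdot4\exp(-2^{-16}L^2(n+b))\le\min\{\beta,0.01\}.$$
Outside the exceptional event, $\widehat S\preceq4I$ implies
$$\|\widehat m-m_\mu\|=O(\alpha),\qquad\|\widehat V-C_\mu\|_{\rm op}=O(\alpha).$$
Since $\|m_\mu\|^2\le C_1$, Lemma 5.1(1) gives errors $O(\alpha)\le\varepsilon$ for both $m_K$ and $C_K$.

**Part 2.** Let $K$ be near-isotropic, and let $X$ be uniform on $K$. Then $B(0,1/5)\subseteq K$, and so $\|X-m_K\|_K\le1+5/2$.

Because $C_K\succeq\frac12I$, the vector $C_K^{1/2}G$ is distributed as $G/\sqrt2$ plus an independent centered Gaussian. Jensen's inequality and Fact 2.7, applied in isotropic coordinates, give
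$$\mathbb E\|G\|_K\le\sqrt2\,\mathbb E\|C_K^{1/2}G\|_K\le C\log(2n)\le L/100 .$$
Thus $\mathbb P[G/L\notin K]\le0.01$, and step 1 rejects with probability at most $0.01$.

By Lemma 5.2 and the Gaussian tail bound, step 2 rejects with probability $O(NLe^{-L})\le0.01$. Lemma 5.7 and the estimates of Part 1 hold together with probability at least $0.95$. In that case $\widehat S\preceq4I$ and $\widehat C\succeq(\frac12-\varepsilon)I\succeq\frac14I$. The total rejection probability is below $1/10$. $\square$

## 6 The Rounding Algorithm

> **RoundAndCertify**$(K,x_0,r,R,\varepsilon,\beta)$
>
> 1. Let $\mathcal A$ be the output of CoarseRound with failure parameter $\beta/4$. Put $K_0=\mathcal AK$.
> 2. Make at most $\lceil\log_2(4/\beta)\rceil$ independent attempts:
>    - Run the capped algorithm of Fact 2.9 on $K_0$ with outer radius $R_0$. Discard the attempt unless it returns an invertible $T$ with $\|T\|_{\rm op}\le3n$ and a point $z$ with $\|z\|\le R_0$.
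>    - Run Certify on $T(K_0-z)$ with parameters $\varepsilon/12$ and $\beta/4$.
>    - If it returns $(\widehat m,\widehat C)$, put $\mathcal T(x)=\widehat C^{-1/2}(T(\mathcal Ax-z)-\widehat m)$. Write $\mathcal T^{-1}(y)=Ay+p$, and return $\mathcal T$ and $\widehat M=AA^\top+pp^\top$.
> 3. Report failure.

*Figure 3: The full rounding algorithm.*

*Proof of Theorem 1.* By Proposition 4.1, $B(0,1)\subseteq K_0\subseteq B(0,R_0)$ except with probability $\beta/4$. Condition on this event. Every body passed to Certify then lies in $B(0,6nR_0)\subseteq B(0,10^4n^4)$.

Suppose that $T(K_0-z)$ is near-isotropic. By Fact 2.1, it contains $0$ and has diameter at most $2\sqrt2(n+1)$. Hence $z\in K_0$ and $\|T\|_{\rm op}\le3n$, so the attempt is not discarded. Each attempt therefore produces an output with probability at least $\frac34\cdot\frac9{10}>\frac12$.

All attempts fail with probability at most $\beta/4$. Attempt $j$ is reached with probability at most $2^{1-j}$. By Theorem 2, inaccurate estimates are accepted with total probability at most $\beta/2$.

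Outside these events, $\widehat C\succeq\frac14I$ shows that $\mathcal T$ is $(\varepsilon/3)$-isotropic. For $v\in\mathbb R^n$, put $w=A^\top v$ and $t=\langle v,p\rangle$. Then $v^\top\widehat Mv=\|w\|^2+t^2$, and
$$\big|v^\top(M_K-\widehat M)v\big|=\big|w^\top(M_{\mathcal TK}-I)w+2t\langle w,m_{\mathcal TK}\rangle\big|\le\varepsilon\,(\|w\|^2+t^2).$$
This is the claimed bound on $\widehat M$. The three failure probabilities sum to $\beta$.

Let $J$ be the number of attempts. Counting also the event that step 1 fails,
$$\mathbb EJ\le2+\tfrac\beta4\lceil\log_2(4/\beta)\rceil\le3 .$$
Since $R_0=n^{O(1)}$, each attempt costs $\widetilde O(n^2(n+\log(1/\beta))\varepsilon^{-2})$ queries. This also absorbs the second term of Proposition 4.1. $\square$

*Proof of Corollary 1.1.* Apply Theorem 1 with accuracy $1/100$ and $\beta=1/8$, so that $J\le5$. On success, the rounded body contains $B(0,0.98)$ by Fact 2.1, and its second moment has trace $O(n)$. Rescale it, apply Fact 2.10, and divide by the determinant of the transformation. $\square$

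## A Lower Bound in the Aspect Ratio

We prove the first term of Theorem 3. Split $\mathbb R^n=\mathbb R^d\times\mathbb R^{n-d}$ with $d=\lfloor n/2\rfloor$, and let $t=R/(4n^2r)$. For an $(n-d)\times d$ matrix $A$ with entries in $[0,1]\cap\frac2t\mathbb Z$, define
$$K_A=\{(x,y):\|x\|_\infty\le t,\ \|y-Ax\|_\infty\le1\}.$$
This body lies between the balls of radii $1/(2\sqrt n)$ and $2n^{3/2}t$. After a common rescaling, it satisfies the promise. There are at least $(t/2)^{d(n-d)}$ such bodies.

If one map is $\frac12$-isotropic for both $K_A$ and $K_{A'}$, then $C_{K_{A'}}\preceq3C_{K_A}$. Suppose that $A$ and $A'$ differ in row $i$. The functional $y_i-(Ax)_i$ has variance $1/3$ on $K_A$. On $K_{A'}$ its variance is
$$\tfrac13+\tfrac{t^2}3\|A_i-A_i'\|^2\ge\tfrac53 ,$$
a contradiction. So each output is correct for at most one body.

Let $q$ be the worst-case expected query count. If stopped after $6q$ queries, the algorithm still succeeds with probability at least $1/2$. For some fixed choice of its randomness, it succeeds on half of the bodies. The resulting decision tree has at most $2^{6q}$ leaves, so
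$$2^{6q}\ge\tfrac12(t/2)^{d(n-d)} .$$
For $R/r\ge n^3$ and large $n$, this gives $q=\Omega(n^2\log(R/r))$. $\square$

## B Lower Bound in the Accuracy

We prove the second term of Theorem 3. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. In this section, set
$$t=10\sqrt{\log(n/\varepsilon)},\qquad N=\Big\lfloor\frac n{100\,t\varphi(t)}\Big\rfloor,\qquad\sigma=\frac1{t\sqrt n}.$$
For large $n$ and $\varepsilon\ge e^{-n/400}$, we have $t^2\le n/2$, $\sigma\ge1/n$, $N\le Cne^{t^2/2}$ and $\log(N+1)\le t^2$.

Given $\xi\in\mathbb R^n$, draw independent $a_1,\dots,a_N\sim N(\xi,I)$, and define
$$K=B(0,1/t)\cap\{x:\langle a_i,x\rangle\le1\text{ for all }i\}.$$

### B.1 The Centroid Tracks the Shift

We compute the moments of the averaged indicator of $K$, and then show that $K$ has nearly the same moments.

**Lemma B.1.** *Suppose that $0<\|\xi\|\le1/t$ and $\eta:=\sqrt n\|\xi\|/t\le1$. Put $v=\xi/\|\xi\|$. There is a number $\phi\ge c\eta\sigma$ such that, with probability $1-o(1)$ uniformly in $\xi$ and $\varepsilon$,*
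$$B\big(0,\tfrac1{3\sqrt n}\big)\subseteq K,\qquad C_K\preceq C\sigma^2I,\qquad\|m_K+\phi v\|\le\varepsilon\sigma .$$

*Proof.* All $\|a_i\|$ are at most $3\sqrt n$, except with probability $Ne^{-n/2}=o(1)$. This gives the inner ball.

**The averaged density.** Write $x=\varrho u$ with $\|u\|=1$ and $\varrho\le1/t$, and put $u_1=\langle u,v\rangle$. Then
$$w(x):=\mathbb P[x\in K]=e^{-\Psi(s)},\qquad \Psi(s)=-N\log\Phi(s),\qquad s=1/\varrho-\|\xi\|u_1\ge t-1/t .$$
Since $-\Psi'=N\varphi/\Phi$, the choice of $N$ gives the following bounds for $s\ge t-1/t$:
$$\Psi(s)\le n/16,\qquad0\le-\Psi'(s)\le Cn/t,\qquad-\Psi'(s)/\varrho\le n/2 .$$
Moreover, $-\Psi'(s)\ge cn/t$ when $s\le t+2/t$. This last condition holds on the shell $\varrho\ge(1-1/n)/t$.

Along each ray, $\varrho^nw$ has logarithmic derivative at least $n/2$ with respect to $\log\varrho$. So the shell carries at least $1-e^{-1/2}>1/3$ of the mass of $w$.

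On each sphere, $w$ is proportional to $e^{-f(u_1)}$ with $f(0)=0$ and $0\le f'\le C\eta\sqrt n$. On the shell, also $f'\ge c\eta\sqrt n$. Under the uniform law on the sphere, $\sqrt n\,u_1$ is symmetric and sub-Gaussian with variance one. Hence $\mathbb Ee^{-f}\in[c,C]$ and $\mathbb Ee^{-2f}\le C$.

By Cauchy–Schwarz, $\mathbb E[\langle u,\theta\rangle^2e^{-f}]\le C/n$ for every unit $\theta$. By symmetry, $-\mathbb E[u_1e^{-f}]\ge0$ on every sphere. On the shell,
$$-\mathbb E[u_1e^{-f}]\ge\mathbb E\big[u_1(1-e^{-c\eta\sqrt nu_1});\,u_1>0\big]\ge c'\eta/\sqrt n .$$
Thus the probability law proportional to $w$ has second moment at most $C\sigma^2I$. Its mean is $-\phi v$ with $\phi\ge c\eta\sigma$.

**Concentration.** Consider points $x,x'\in B(0,1/t)$ with directions $u,u'$. Let $p$, $p'$ and $p_{12}$ be the probabilities that a single facet excludes $x$, excludes $x'$, and excludes both. Then $p,p'\le Ce^{-t^2/2}$, and
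$$\mathbb P[x,x'\in K]=w(x)w(x')\Big(1+\frac{p_{12}-pp'}{(1-p)(1-p')}\Big)^N .$$

Suppose that $\langle u,u'\rangle\le1/2$. Then $\|u+u'\|^2\le3$, and excluding both points requires $\langle a_1-\xi,u+u'\rangle>2t-2/t$. So $p_{12}\le Ce^{-2t^2/3}$. The covariance of $\mathbf 1_K(x)$ and $\mathbf 1_K(x')$ is therefore at most $Cne^{-t^2/6}w(x)w(x')$ in absolute value.

For the remaining pairs, we bound this absolute value by $w(x)$. For fixed $x$, the relevant points $x'$ fill at most a fraction $e^{-n/8}$ of the ball, and $w\ge e^{-n/16}$ on the ball.

Every monomial $g$ of degree at most two has $|g|\le1$ on the ball. Therefore
$$\operatorname{Var}\int_Kg\le\big(Cne^{-t^2/6}+e^{-n/16}\big)\Big(\int w\Big)^2\le\Big(\frac\varepsilon n\Big)^{10}\Big(\int w\Big)^2 .$$
By Chebyshev's inequality, all of these at most $3n^2$ integrals are within $(\varepsilon/n)^3\int w$ of their means, with probability $1-o(1)$. The entries of $m_K$ and $M_K$ are then within $4(\varepsilon/n)^3$ of those of the averaged law. Since $\sigma\ge1/n$, the lemma follows. $\square$

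### B.2 The Information in a Transcript

The next lemma limits how well adaptive queries can locate the shift.

**Lemma B.2.** *Let $\xi\sim N(0,\tau^2I)$. An algorithm that makes at most $q$ membership queries to $K$ and outputs a unit vector $\widehat v$ satisfies*
$$\mathbb E\langle\widehat v,\xi\rangle\le\tau^2\sqrt{2q\log(N+1)} .$$

*Proof.* Fix the randomness of the algorithm. Queries outside $B(0,1/t)$ carry no information. For the others, let the oracle reveal the first violated index, or that there is none.

There are at most $(N+1)^q$ transcripts $T$. Each corresponds to a product event $\{a_i\in E_i\text{ for all }i\}$, where the sets $E_i$ do not depend on $\xi$. Hence the $a_i$ are independent given $(T,\xi)$, and
$$\nabla_\xi\log\mathbb P[T\mid\xi]=\sum_i\mu_i,\qquad\mu_i=\mathbb E[a_i-\xi\mid T,\xi].$$
For $i\ne j$, conditional independence gives
$$\mathbb E\langle\mu_i,\mu_j\rangle=\mathbb E\langle a_i-\xi,a_j-\xi\rangle=0 .$$
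Jensen's inequality for $e^{\langle\mu_i,a_i-\xi\rangle}$, conditioned on $E_i$, gives $\|\mu_i\|^2\le-2\log\mathbb P[a_i\in E_i\mid\xi]$. Summing over $i$,
$$\mathbb E\Big\|\sum_i\mu_i\Big\|^2\le-2\,\mathbb E\log\mathbb P[T\mid\xi]\le2q\log(N+1).$$

Gaussian integration by parts gives $\mathbb E[\xi\mid T]=\tau^2\,\mathbb E[\sum_i\mu_i\mid T]$. Since $\widehat v$ is a function of $T$, Cauchy–Schwarz completes the proof. $\square$

*Proof of Theorem 3.* Section A gives the first term. For the second, let $A$ be a large universal constant. Put $\varepsilon_0=1/(2A)$ and $\tau=A\varepsilon t/n$, and draw $\xi\sim N(0,\tau^2I)$.

With probability $1-o(1)$, the number $\eta$ lies in $[0.9A\varepsilon,1.1A\varepsilon]$. Since $\varepsilon t^2=O(\log n)$, we then also have $\|\xi\|\le1/t$, so Lemma B.1 applies. The body has aspect ratio at most $3\sqrt n$ and satisfies the promise after a fixed rescaling.

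Let $q$ be the worst-case expected query count, and stop the algorithm after $30q$ queries. With probability at least $0.62$, the conclusions of Lemma B.1 hold and the algorithm returns an $\varepsilon$-isotropic map $\mathcal T$.

In that case $z=\mathcal T^{-1}(0)$ satisfies
$$\|z-m_K\|\le\varepsilon\sqrt{2\|C_K\|_{\rm op}}\le C\varepsilon\sigma .$$
For large $A$, this gives $\|z+\phi v\|\le\phi/10$. Thus $\widehat v=-z/\|z\|$ has $\langle\widehat v,v\rangle\ge0.9$. When $\widehat v$ is undefined, choose it arbitrarily.

Since $\|\xi\|/(\tau\sqrt n)\to1$ in $L^2$,
$$\mathbb E\langle\widehat v,\xi\rangle\ge(0.62\cdot0.9-0.38-o(1))\,\tau\sqrt n\ge0.1\,\tau\sqrt n .$$
Lemma B.2 now gives
$$q=\Omega\Big(\frac n{\tau^2t^2}\Big)=\Omega\Big(\frac{n^3}{\varepsilon^2\log^2(n/\varepsilon)}\Big).$$
The larger of the two lower bounds is at least half their sum. $\square$
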